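\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\low}{\textnormal{\textsc{low}}}
\newcommand{\fail}{\textnormal{\textsc{fail}}}

\title{A universal primal-dual method with optimal mixed-type rates\\
in $\ell_p$--$\ell_r$ geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex composite minimization subject to $Ax=b$, where the smooth part of the objective has a $\nu$-H\"older gradient and $A$ is accessed through matrix-vector products. After $N$ oracle calls, Luo's universal accelerated primal-dual method has error $\mathcal O(N^{-1}+N^{-(1+3\nu)/2})$, up to a logarithm. We keep the same regularity assumptions, but measure the solution in $\ell_p$ and the multiplier in $\ell_r$, with $p,r\in[1,2]$. We give a deterministic universal method with error
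\[
\mathcal O\big(N^{-1/p-1/r}+N^{-\nu-(1+\nu)/p}\big),
\]
free of logarithms and of the dimension. Under strong convexity the first term becomes $N^{-1-2/r}$. For $r=1$, the spectral norm of $A$ can also be replaced by its largest row norm, times the logarithm of their ratio. Lower bounds show that these exponents are optimal. The results concern oracle complexity, not running time.
\end{abstract}

\tableofcontents

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:prob}
f^*=\min_{x\in Q}\,\{f(x):=h(x)+g(x):\ Ax=b\}.
\end{equation}
The closed convex set $Q\subset\R^n$, the closed convex function $g$ and the vector $b\in\R^m$ are given explicitly. The convex function $h$ is accessed through its values and gradients, and the matrix $A$ through products with $A$ and $A^\top$.

If $\nabla h$ is Lipschitz continuous, a mixed-type rate, with one term for the constraint and one for the objective, is attained in \cite{CLO,Nes05,Xu}. It matches the lower bound of Ouyang and Xu \cite{OX}. Building on Nesterov's universal method \cite{Nes15}, Luo \cite{Luo} treated gradients with an unknown H\"older exponent $\nu$ and constant $M_\nu(h)$. The main theorem of \cite{Luo} bounds the objective residual and the feasibility violation after $N$ iterations by a multiple of
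\begin{equation}\label{eq:luo}
\Big(\frac{\nm A}{N}+\frac{M_\nu(h)}{N^{(1+3\nu)/2}}\Big)\ln(N+1).
\end{equation}
For strongly convex objectives its constraint term is of order $N^{-2}$. Later work includes sliding methods, which count gradients and matrix-vector products separately \cite{NG}, and parameter-free augmented Lagrangian methods \cite{SGW}.

The exponents in \eqref{eq:luo} are optimal if only Euclidean bounds on a saddle point $(x^*,\lambda^*)$ are available. Often more is known. On the simplex and in basis pursuit, both among the examples of \cite{Luo}, the solution is controlled in $\ell_1$. So is the multiplier when it is concentrated on a few constraints. The choice of Bregman divergence in \cite{Luo} does not affect the exponents.

Without constraints, such information was recently shown to help. On $\ell_p$ balls, the exponent $\nu+(1+\nu)/p$ is attained up to logarithms by Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM,MBGM}, and for $p=1$ by Loginov et al.\ \cite{Log}. These methods can be applied to a quadratic penalty for \eqref{eq:prob}, but such a penalty sees only the Euclidean norm of $\lambda^*$. Loginov et al.\ also obtain the rate $\widetilde{\mathcal O}(N^{-1-\nu})$ for $\nu$-H\"older monotone operators on $\ell_1$ balls. This gives $\widetilde{\mathcal O}(N^{-2})$ for a bilinear coupling, but does not accelerate the objective. Karmarkar, O'Carroll and Sidford \cite{KOS} reach $\widetilde{\mathcal O}(N^{-3/2})$ for $\ell_1$--$\ell_1$ games with bounded entries and $\ell_2$--$\ell_1$ games with bounded rows. These games have no black-box objective.

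Here we prove the following estimate for all $p,r\in[1,2]$ (Theorem~\ref{thm:main}). If $R$ bounds the $\ell_p$ distance from the starting point to $x^*$ and $\Lambda\ge2\nm{\lambda^*}_r$, then the error after $N$ oracle calls is at most an absolute constant times
\begin{equation}\label{eq:ours}
\frac{\nm A R\Lambda}{N^{1/p+1/r}}+\frac{M_\nu(h)R^{1+\nu}}{N^{\nu+(1+\nu)/p}}.
\end{equation}
The extreme cases are listed below. The first row has the exponents of \cite{Luo}.
\begin{center}
\begin{tabular}{cccc}
\hline
$(p,r)$ & constraint term & objective term & constraint term, strongly convex\\
\hline
$(2,2)$ & $N^{-1}$ & $N^{-(1+3\nu)/2}$ & $N^{-2}$\\
$(1,2)$ & $N^{-3/2}$ & $N^{-1-2\nu}$ & $N^{-2}$\\
$(2,1)$ & $N^{-3/2}$ & $N^{-(1+3\nu)/2}$ & $N^{-3}$\\
$(1,1)$ & $N^{-2}$ & $N^{-1-2\nu}$ & $N^{-3}$\\
\hline
\end{tabular}
\end{center}
Our contributions are the following.
\begin{itemize}
\item To our knowledge, \eqref{eq:ours} is the first mixed-type estimate whose exponent gains from the geometry of the multiplier while the objective term remains fully accelerated.
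\item For $r<2$, the factor $\nm A$ can be reduced. For $r=1$ it becomes $G\ln(e\nm A/G)$, where $G$ is the largest Euclidean norm of a row. The ratio $\nm A/G$ can be as large as $\sqrt m$.
\item The method needs neither $\nu$, nor $M_\nu(h)$, nor a target accuracy. Unknown $R$ and $\Lambda$ cost a factor independent of the accuracy (Corollary~\ref{cor:free}).
\item The bound \eqref{eq:ours} is optimal for deterministic methods up to an absolute constant (Proposition~\ref{prop:lower}).
\end{itemize}
As in \cite{OX,Log}, we count only oracle calls. One step of our method computes a center of gravity and two projections, so it is much more expensive than a step in \cite{Luo}. We also count gradients and products together, as in \cite{Luo}, and do not separate them as in \cite{NG}.

The outer loop is a level method in the style of Lan \cite{Lan}, and the predicted multiplier follows \cite{Luo}. Accepting short steps and turning long steps into cuts follows \cite{Log}. In place of Steiner points we use centers of gravity \cite{Levin} for a log-concave weight, which keeps logarithms out of the estimate. The main new ingredient is the treatment of $Ax=b$. Each accepted step extracts at most two consequences of this system and enforces them exactly afterwards. This releases enough of a penalty term to pay for most of its curvature. Related ideas are constraint aggregation \cite{EKR}, the learning of a matrix during optimization \cite{KOS}, and second-order corrections of weights in online learning \cite{SL}.

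Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} contains the algorithm and its estimate. The two lemmas behind the estimate are proved in Sections~\ref{sec:step} and~\ref{sec:gap}, and Section~\ref{sec:ex} gives examples. The appendices prove the bound on the number of cuts and the lower bounds.

\section{Preliminary}\label{sec:pre}
\subsection{Notations}
We write $\nm\cdot$ for the Euclidean and spectral norms, $\nm\cdot_p$ for the $\ell_p$ norm, and $\Pi_K$ for the Euclidean projection onto $K$. The rows of $A$ are $a_1,\dots,a_m$. Throughout, $p,r\in[1,2]$, and $s\in[2,\infty]$ is given by $1/r+1/s=1$. The letter $C$ denotes absolute constants. We use $1/\infty=0$ and $1/0=\infty$.

An \emph{oracle call} at $(x,\lambda)\in\R^n\times\R^m$ returns $Ax$, $A^\top\lambda$ and, if $x\in Q$, also $h(x)$ and $\nabla h(x)$.

Let $\mathcal L(x,\lambda)=f(x)+\dual{\lambda,Ax-b}$. A saddle point is a pair $(x^*,\lambda^*)$ such that $Ax^*=b$, $f(x^*)<\infty$, and $x^*$ minimizes $\mathcal L(\cdot,\lambda^*)$ over $Q$. For $\Lambda>0$ put
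\[
F(x):=f(x)+\Lambda\nm{Ax-b}_s.
\]
If $f-\frac\mu2\nm\cdot^2$ is convex on $Q$, then $\mathcal L(x,\lambda^*)\ge f^*+\frac\mu2\nm{x-x^*}^2$ on $Q$. If moreover $\Lambda\ge2\nm{\lambda^*}_r$, then H\"older's inequality gives, for all $x\in Q$,
\begin{equation}\label{eq:pen}
\max\Big\{|f(x)-f^*|,\ \mathcal L(x,\lambda^*)-f^*,\ \frac\Lambda2\nm{Ax-b}_s+\frac\mu2\nm{x-x^*}^2\Big\}\le F(x)-f^*.
\end{equation}

\subsection{Centers of gravity}
Given $\bar o\in\R^n$ and $\delta>0$, let $\pi$ be the probability measure with density proportional to
\[
\exp\Big(-\sum_{i=1}^n\sqrt{1+36(x_i-\bar o_i)^2/\delta^2}\Big).
\]
For a polyhedron $P$ with $\pi(P)>0$, set $\mathrm{cg}_{\bar o,\delta}(P)=\pi(P)^{-1}\int_Px\,d\pi(x)$. The next lemma limits the number of central cuts that a point can survive with margin $\delta$.

\begin{lem}\label{lem:cut}
Let $u_1,\dots,u_J$ be unit vectors, $P_0=\R^n$, and
\[
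c_j=\mathrm{cg}_{\bar o,\delta}(P_{j-1}),\qquad P_j=P_{j-1}\cap\{x:\dual{u_j,x-c_j}\ge0\}.
\]
Then every $P_j$ has positive measure. If $\dual{u_j,x^\circ-c_j}\ge\delta$ for some $x^\circ$ and all $j\le J$, then
\[
J\le80\,\big(\nm{x^\circ-\bar o}_{\bar p}/\delta\big)^{\bar p}\qquad\forall\,\bar p\in[1,2].
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

\subsection{H\"older continuity}
If $h$ is not differentiable, $\nabla h$ stands for a fixed selection of subgradients. For $\nu\in[0,1]$, let $M_\nu(h)\in[0,\infty]$ be the least $M$ such that $\nm{\nabla h(x)-\nabla h(y)}\le M\nm{x-y}^\nu$ for all distinct $x,y\in Q$. Write $h_y(x):=h(y)+\dual{\nabla h(y),x-y}$. Convexity and integration along a segment give (cf.\ \cite{Nes15})
\begin{equation}\label{eq:holder}
h_y(x)\le h(x)\le h_y(x)+M_\nu(h)\nm{x-y}^{1+\nu}\qquad\forall\,x,y\in Q.
\end{equation}

\section{Main Algorithm}\label{sec:main}
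\begin{assum}\label{as}
The function $g$ is proper, closed and convex. The function $h$ is convex on $Q$ with $\inf_\nu M_\nu(h)<\infty$. The function $f-\frac\mu2\nm\cdot^2$ is convex on $Q$ for a given $\mu\ge0$. A saddle point $(x^*,\lambda^*)$ exists.
\end{assum}
This covers the setting of \cite{Luo}, where $h$ is $\mu$-convex relative to a $1$-strongly convex prox-function. In place of $\nm A$, our method takes a number $G>0$ with $G\ge\max_j\nm{a_j}$, and a finite exponent $q\in[2,s]$. The matrix enters the estimates through
\begin{equation}\label{eq:LA}
L_A:=q\,G^{1-2/q}\nm A^{2/q}.
\end{equation}
The choice $q=2$ is always allowed, and gives $L_A=2\nm A$ for any $G$.

\begin{algo}[Universal level primal-dual method]\label{alg:outer}
The input is $p,r,q,G,\mu$, radii $R,\Lambda>0$, and a point $o\in Q\cap\operatorname{dom}g$. Let $x_0$ minimize $h_o+g$ over $\{x\in Q:\nm{x-o}\le R\}$, and let $\ell_0$ be the minimal value. For $k=0,1,\dots$:
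\begin{enumerate}
\item Set $\beta_k=F(x_k)-\ell_k$ and $\eta=\beta_k/7$. Stop if $\beta_k\le0$.
\item (Line search.) For $T=1,2,4,\dots$, set
\[
\delta=\min\big\{RT^{-1/p},\ \sqrt{2\beta_k/(\mu T)}\big\},
\]
with $\bar o=o$ if the first entry attains the minimum and $\bar o=x_k$ otherwise. Call $\mathtt{sub}(x_k,\ell_k+\eta,\eta,T,\bar o,\delta)$. End the search at the first answer other than \fail.
\item If the answer is a point $x$, set $(x_{k+1},\ell_{k+1})=(x,\ell_k)$. If it is \low, set $(x_{k+1},\ell_{k+1})=(x_k,\ell_k+\eta)$.
\end{enumerate}
\end{algo}

The subroutine $\mathtt{sub}(\bar x,\ell,\eta,T,\bar o,\delta)$ works with a point $x$, a scalar $\omega$, a scaled residual $w\in\R^m$ and weights $\kappa\in\R^m$. It monitors the Lyapunov function
\begin{equation}\label{eq:E}
\E_\kappa(x,\omega,w):=f(x)-\ell+\omega\Lambda\nm{A\bar x-b}_s+\Psi_\kappa(w),
\qquad
\Psi_\kappa(w):=\frac\eta T\sum_{j=1}^m\kappa_j|w_j|^q .
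\end{equation}

\begin{algo}[$\mathtt{sub}(\bar x,\ell,\eta,T,\bar o,\delta)$]\label{alg:inner}
Set $\alpha=1/T$ and $\theta=\eta/(\Lambda T^{1/s})$. Start from $(x,\omega,w)=(\bar x,1,0)$, $\kappa=(2,\dots,2)$ and $S=P=\R^n$. Repeat the following pass.
\begin{enumerate}
\item If $\E_\kappa(x,\omega,w)\le2\eta$, return $x$.
\item (Prediction.) Set $c=\mathrm{cg}_{\bar o,\delta}(P)$, $v=\Pi_{Q\cap S}(c)$ and
\[
y=(1-\alpha)x+\alpha v,\qquad
\widehat w=(1-\alpha)w+\frac\alpha\theta(Av-b),\qquad
\widehat\lambda=\frac1\theta\nabla\Psi_\kappa(\widehat w).
\]
\item Let $K=\{z\in Q\cap S:\ h_y(z)+g(z)+\dual{\widehat\lambda,Az-b}\le\ell\}$. If $K=\emptyset$, return \low. Otherwise set $z=\Pi_K(c)$.
\item (Cut.) If $\nm{z-c}\le\delta$, go to step 5. Otherwise intersect $P$ with $\{x':\dual{z-c,x'-c}\ge0\}$. Then return \low\ if more than $80T$ cuts have been made, and go to step 1 if not.
\item (Trial.) Set
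\[
x^+=(1-\alpha)x+\alpha z,\qquad\omega^+=(1-\alpha)\omega,\qquad
w^+=(1-\alpha)w+\frac\alpha\theta(Az-b).
\]
\item (Aggregation.) Define $u\in\R^m$ by $u_j=|w_j^+|^q\dual{a_j,z-v}$. Project $A^\top u$ onto the linear space $S-S$, and let $d$ be the result normalized to length one, or $d=0$ if it vanishes. Set $\kappa_j^+=\kappa_j-\dual{a_j,d}^2/G^2$ for all $j$.
\item If $\E_{\kappa^+}(x^+,\omega^+,w^+)>\E_\kappa(x,\omega,w)-\eta/T$, return \fail. Otherwise replace $\kappa$ by $\kappa^+$ and intersect $S$ with $\{x':\dual{u,Ax'-b}=0\}$.
\item (Move.) If $\nm{w^+}_\infty\le1$, replace $(x,\omega,w)$ by $(x^+,\omega^+,w^+)$. Otherwise move $(x,\omega,w)$ along the segment towards $(x^+,\omega^+,w^+)$ as far as $\nm w_\infty\le1$ allows. Then pick one $j$ with $|w_j|=1$ and \emph{freeze} row $j$: set $w_j=0$ and intersect $S$ with $\{x':\dual{a_j,x'}=b_j\}$.
\end{enumerate}
\end{algo}

A pass makes a bounded number of oracle calls. It needs $h$ at three points, $\nabla h(y)$, the products $Av,Az,Ad,A^\top\widehat\lambda,A^\top u$, and at most one row of $A$, which is one more product with $A^\top$.

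The set $S$ is an explicitly known affine subspace containing $\{x':Ax'=b\}$. In particular $x^*\in Q\cap S$, so $v$ is well defined. By convexity, $x\in Q\cap\operatorname{dom}g$ and $y\in Q$ at all times. After step 7 the space $S-S$ is orthogonal to $d$, and all later directions lie in this space. Hence the nonzero directions $d$ are orthonormal, and Bessel's inequality gives
\begin{equation}\label{eq:kappa}
1\le2-\nm{a_j}^2/G^2\le\kappa_j^+\le\kappa_j\le2 .
\end{equation}

\subsection{Line search}
The test in step 7 is governed by the following one-step estimate.
\begin{lem}\label{lem:step}
Let Assumption~\ref{as} hold. Whenever step 7 is reached,
\begin{equation}\label{eq:step}
\E_{\kappa^+}(x^+,\omega^+,w^+)\le\Big(1-\frac1T\Big)\E_\kappa(x,\omega,w)
+\frac{M_\nu(h)\delta^{1+\nu}}{T^{1+\nu}}
+\frac\eta{2T}\Big(\frac{2L_A\Lambda\delta}{\eta\,T^{1/r}}\Big)^q.
\end{equation}
\end{lem}
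\begin{proof}
See Section~\ref{sec:step}.
\end{proof}
At step 7 we have $\E_\kappa(x,\omega,w)>2\eta$. Therefore \fail\ cannot occur if
\begin{equation}\label{eq:nofail}
\max\big\{L_A\Lambda\delta\,T^{-1/r},\ M_\nu(h)\delta^{1+\nu}T^{-\nu}\big\}\le\eta/2.
\end{equation}
Put
\[
\rho_A:=\frac1p+\frac1r\in[1,2],\qquad\rho_h:=\nu+\frac{1+\nu}p\in\Big[\frac12,3\Big].
\]
Inserting $\eta=\beta_k/7$ and either upper bound for $\delta$, we see that \eqref{eq:nofail} holds once $T\ge\min\{T_1(\beta_k),T_2(\beta_k)\}$. Here
\begin{align}
T_1(\beta)&:=\Big(\frac{14L_AR\Lambda}\beta\Big)^{1/\rho_A}+\Big(\frac{14M_\nu(h)R^{1+\nu}}\beta\Big)^{1/\rho_h},\label{eq:T1}\\
T_2(\beta)&:=\Big(\frac{392L_A^2\Lambda^2}{\mu\beta}\Big)^{\frac r{r+2}}+\Big(\frac{784M_\nu(h)^2}{\mu^{1+\nu}\beta^{1-\nu}}\Big)^{\frac1{1+3\nu}},\label{eq:T2}
\end{align}
with $T_2=\infty$ if $\mu=0$. In particular, the line search is finite.

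\subsection{Penalty interpretation}
Take $q=2$, keep $\kappa$ constant and freeze no row. Then $\Psi_\kappa$ is a quadratic penalty, and $\widehat\lambda$ plays the role of the predicted multiplier in \cite{Luo}. Steps 6--8 improve on this penalty in two ways. First, once $S$ is orthogonal to $d$, the components of the rows along $d$ cause no more prediction error. The weights can then be lowered, which pays for the curvature of $\Psi_\kappa$ in the rows with large residual. Second, a row whose residual reaches the threshold is enforced exactly and leaves the penalty. This lowers the Lyapunov function by at least $\eta/T$, the amount required of a full step, so it happens only $\mathcal O(T)$ times.

\subsection{A universal estimate}
Unless it fails, the subroutine improves the upper or the lower bound on $f^*$.
\begin{lem}\label{lem:gap}
Let Assumption~\ref{as} hold, and let $\bar x\in Q$ satisfy $F(\bar x)=\ell+6\eta$. Suppose that $\nm{x^*-\bar o}_{\bar p}\le\delta T^{1/\bar p}$ for some $\bar p\in[1,2]$. Then:
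\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:inner} ends within $84T+2$ passes;
\item[(ii)] if it returns a point $x$, then $F(x)\le\ell+5\eta$;
\item[(iii)] if it returns \low, then $\ell<f^*$.
\end{enumerate}
\end{lem}
\begin{proof}
See Section~\ref{sec:gap}.
\end{proof}

We can now state the main result. Note that $\beta_k$ is computed by the method.
\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold, and suppose that
\begin{equation}\label{eq:adm}
\nm{x^*-o}_p\le R,\qquad2\nm{\lambda^*}_r\le\Lambda.
\end{equation}
Then the iterates of Algorithm~\ref{alg:outer} lie in $Q$ and satisfy
\begin{equation}\label{eq:err}
\max\Big\{|f(x_k)-f^*|,\ \mathcal L(x_k,\lambda^*)-f^*,\ \frac\Lambda2\nm{Ax_k-b}_s+\frac\mu2\nm{x_k-x^*}^2\Big\}\le\beta_k.
\end{equation}
The following bounds hold for every $\nu\in[0,1]$ with $M_\nu(h)<\infty$. If $x_k$ is the last iterate completed within $N\ge2$ oracle calls, then
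\begin{equation}\label{eq:rate}
\beta_k\le C\Big(\frac{L_AR\Lambda}{N^{1/p+1/r}}+\frac{M_\nu(h)R^{1+\nu}}{N^{\nu+(1+\nu)/p}}\Big).
\end{equation}
If $\mu>0$, then for every $\epsilon>0$ an iterate with $\beta_k\le\epsilon$ is found within
\begin{equation}\label{eq:sc}
C\Big[\Gamma+\Big(\frac{L_A^2\Lambda^2}{\mu\epsilon}\Big)^{\frac r{r+2}}
+\min\Big\{\frac1{1-\nu},\Gamma\Big\}\Big(\frac{M_\nu(h)^2}{\mu^{1+\nu}\epsilon^{1-\nu}}\Big)^{\frac1{1+3\nu}}\Big]
\end{equation}
oracle calls, where $\Gamma=\ln(e+\beta_0/\epsilon)$ and $\beta_0\le L_AR\Lambda+M_\nu(h)R^{1+\nu}$.
\end{thm}
\begin{proof}
Since $\nm{x^*-o}\le\nm{x^*-o}_p\le R$, \eqref{eq:holder} gives $\ell_0\le f^*$ and $f(x_0)\le\ell_0+M_\nu(h)R^{1+\nu}$. As $2\le q\le s$ and $\nm{x_0-x^*}\le2R$,
\[
\nm{Ax_0-b}_s\le\nm{A(x_0-x^*)}_\infty^{1-2/q}\nm{A(x_0-x^*)}^{2/q}\le2RL_A/q\le RL_A.
\]
This proves the bound on $\beta_0$.

Suppose that $\ell_k\le f^*$. Then $F(x_k)-f^*\le\beta_k$, and \eqref{eq:pen} gives \eqref{eq:err}. In particular $\mu\nm{x_k-x^*}^2\le2\beta_k$. So Lemma~\ref{lem:gap} applies to every call in the line search, with $\bar p=p$ if the first entry defines $\delta$ and $\bar p=2$ otherwise. For both possible answers it gives
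\begin{equation}\label{eq:contr}
\ell_{k+1}\le f^*,\qquad\beta_{k+1}\le6\eta=\tfrac67\beta_k.
\end{equation}
By induction, \eqref{eq:err} and \eqref{eq:contr} hold for all $k$.

Since $T$ is doubled, Lemma~\ref{lem:gap}(i) shows that iteration $k$ costs at most $C(1+\min\{T_1(\beta_k),T_2(\beta_k)\})$ calls. Let $k_\epsilon$ be the first index with $\beta_k\le\epsilon$. By \eqref{eq:contr} and $\ln(7/6)>1/7$, we have $k_\epsilon\le1+7\Gamma$. Also $\beta_k>(7/6)^{k_\epsilon-1-k}\epsilon$ for $k<k_\epsilon$, so
\begin{equation}\label{eq:sum}
\sum_{k<k_\epsilon}\beta_k^{-\gamma}\le\epsilon^{-\gamma}\min\{k_\epsilon,\ 1+7/\gamma\}\qquad\forall\,\gamma\ge0.
\end{equation}
Summing \eqref{eq:T2} with \eqref{eq:sum} proves \eqref{eq:sc}.

Next put $X=L_AR\Lambda/\epsilon$ and $Y=M_\nu(h)R^{1+\nu}/\epsilon$. Since $\rho_A,\rho_h\le3$,
\[
\Gamma\le\ln(e+X+Y)\le C(1+X^{1/\rho_A}+Y^{1/\rho_h}).
\]
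Summing \eqref{eq:T1} therefore shows that $x_{k_\epsilon}$ is found within $C_1(1+X^{1/\rho_A}+Y^{1/\rho_h})$ calls, for an absolute constant $C_1\ge1$. Choose
\[
\epsilon=L_AR\Lambda(3C_1/N)^{\rho_A}+M_\nu(h)R^{1+\nu}(3C_1/N)^{\rho_h}.
\]
If $N\ge3C_1$ and $\epsilon>0$, this number of calls is at most $N$. Otherwise $\beta_0\le\epsilon$, and the initialization takes two calls. In both cases \eqref{eq:rate} follows.
\end{proof}

The radii need not be known. Fix $R_0,\Lambda_0>0$, and run copies $j=1,2,\dots$ of Algorithm~\ref{alg:outer} with $(R,\Lambda)=(2^jR_0,2^j\Lambda_0)$. In round $i=1,2,\dots$, copy $j$ makes its next oracle call if $j^2$ divides $i$ and the copy has not stopped. This schedule does not depend on any accuracy.

\begin{coro}\label{cor:free}
Let Assumption~\ref{as} hold, let $j$ be the first copy satisfying \eqref{eq:adm}, and let $N_j(\epsilon)$ be the number of calls it needs to reach $\beta_k\le\epsilon$. Among the iterates of all copies with $\Lambda_0\nm{Ax-b}_s\le\epsilon$, select one with least $f(x)$. After at most $2j^2N_j(\epsilon)$ calls in total, the selected point exists and satisfies
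\[
-\epsilon\nm{\lambda^*}_r/\Lambda_0\le f(x)-f^*\le\epsilon.
\]
\end{coro}
\begin{proof}
The first $i=j^2N_j(\epsilon)$ rounds use at most $i\sum_{l\ge1}l^{-2}\le2i$ calls. By then, \eqref{eq:err} shows that copy $j$ has an iterate with $\Lambda_0\nm{Ax-b}_s\le\epsilon$ and $f(x)\le f^*+\epsilon$. The lower estimate follows from $\mathcal L(x,\lambda^*)\ge f^*$.
\end{proof}

We complement the theorem with lower bounds. They adapt the classical constructions in \cite{Nem,OX,GN}; see also \cite{Log}.
\begin{prop}\label{prop:lower}
Let $R,\Lambda,M>0$, $0<G\le L$, $\mu\ge0$, $\nu\in[0,1]$ and $o=0$. Consider a deterministic method that outputs $\widehat x\in Q$ after $N$ oracle calls. Among the problems satisfying Assumption~\ref{as}, \eqref{eq:adm}, $M_\nu(h)\le M$, $\max_j\nm{a_j}\le G$ and $\nm A\le L$, there are the following.
\begin{enumerate}
\item[(i)] A problem with $n=2N+2$ on which, for $\underline L=G^{1-2/s}L^{2/s}$,
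\[
\Lambda\nm{A\widehat x-b}_s\ge\frac18\min\Big\{\frac{\underline LR\Lambda}{n^{1/p+1/r}},\ \frac{\underline L^2\Lambda^2}{\mu\,n^{1+2/r}}\Big\}.
\]
\item[(ii)] If $\mu=0$ or $\nu<1$, a problem with $n=N+1$ on which
\[
f(\widehat x)-f^*\ge\frac1{32}\min\Big\{\frac{MR^{1+\nu}}{n^{\nu+(1+\nu)/p}},\ \Big(\frac{M^2}{(16\mu)^{1+\nu}n^{1+3\nu}}\Big)^{\frac1{1-\nu}}\Big\}.
\]
\end{enumerate}
For $\mu=0$, the second entry of each minimum is omitted.
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{rem}
Take $q=2$, so that $L_A=2\nm A$.
\begin{itemize}
\item For $p=r=2$, Theorem~\ref{thm:main} has the exponents of \cite{Luo}, without the factor $\ln(N+1)$ in \eqref{eq:luo}.
\item If $p<2$ or $r<2$, the exponent of the constraint term is strictly larger. This does not contradict \cite{OX}, because \eqref{eq:adm} then describes smaller sets than Euclidean balls. For a given problem, an exponent $r<2$ pays off once $N^{1/r-1/2}$ is large compared with $\nm{\lambda^*}_r/\nm{\lambda^*}$, and similarly for $p$.
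\item By Proposition~\ref{prop:lower} with $G=L$, the bound \eqref{eq:rate} is optimal for $\mu=0$ up to an absolute constant, for all $p,r,\nu$. For $\mu>0$ and large $R$, the powers of $1/\epsilon$ in \eqref{eq:sc} are optimal too.
\end{itemize}
\end{rem}

\begin{rem}
Let $A\ne O$ and $G=\max_j\nm{a_j}$, and take $q=\min\{s,2\ln(e\nm A/G)\}$. Then
\[
L_A\le e\,q\,G^{1-2/s}\nm A^{2/s}.
\]
By Proposition~\ref{prop:lower}(i), this dependence on the pair $(G,\nm A)$ is optimal up to the factor $q$, which is bounded for each fixed $r>1$. For $r=1$ we get $L_A\le2eG\ln(e\nm A/G)\le2eG\ln(e\sqrt m)$. We do not claim that this last logarithm is necessary.
\end{rem}

\section{Proof of Lemma~\ref{lem:step}}\label{sec:step}
Put $\xi=(z-v)/\delta$. Since $z\in Q\cap S$ and $v=\Pi_{Q\cap S}(c)$, we have $\nm{z-v}\le\nm{z-c}\le\delta$. Thus
\begin{equation}\label{eq:xi}
\xi\in S-S,\qquad\nm\xi\le1,\qquad x^+-y=\alpha\delta\xi,\qquad w^+-\widehat w=\frac{\alpha\delta}\theta A\xi.
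\end{equation}
We split $\Psi_{\kappa^+}(w^+)=\mathbb I_1+\mathbb I_2+\mathbb I_3$, where
\[
\mathbb I_1:=\Psi_\kappa(\widehat w)+\theta\dual{\widehat\lambda,w^+-\widehat w},\qquad
\mathbb I_2:=\Psi_\kappa(w^+)-\mathbb I_1,\qquad
\mathbb I_3:=\Psi_{\kappa^+}(w^+)-\Psi_\kappa(w^+).
\]
The function $\Psi_\kappa$ is convex, vanishes at $0$, and has gradient $\theta\widehat\lambda$ at $\widehat w$. Hence
\begin{equation}\label{eq:I1}
\begin{aligned}
\mathbb I_1&=\Psi_\kappa(\widehat w)+\theta\dual{\widehat\lambda,(1-\alpha)w-\widehat w}+\alpha\dual{\widehat\lambda,Az-b}\\
&\le\Psi_\kappa((1-\alpha)w)+\alpha\dual{\widehat\lambda,Az-b}
\le(1-\alpha)\Psi_\kappa(w)+\alpha\dual{\widehat\lambda,Az-b}.
\end{aligned}
\end{equation}
The other two terms are compared through the positive semidefinite matrix
\[
H:=\sum_{j=1}^m|w_j^+|^qa_ja_j^\top.
\]

\subsection{Estimate of $\mathbb I_2$}
Let $\sigma=2q\alpha\delta G/\theta$ and $t_j=\max\{|w_j^+|,\sigma\}$. By \eqref{eq:xi},
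\[
|w_j^+-\widehat w_j|=\frac\sigma{2q}\cdot\frac{|\dual{a_j,\xi}|}G\le\frac{t_j}{2q}.
\]
Between $\widehat w_j$ and $w_j^+$, the second derivative of $t\mapsto|t|^q$ is therefore at most
\[
q^2\Big(1+\frac1{2q}\Big)^{q-2}t_j^{q-2}\le2q^2t_j^{q-2}\le\frac{2q^2t_j^q}{\sigma^2}.
\]
So the first-order Taylor remainder of $|t|^q$ in coordinate $j$ is at most $t_j^q\dual{a_j,\xi}^2/(4G^2)$. Using $\kappa_j\le2$, $t_j^q\le|w_j^+|^q+\sigma^q$ and $\nm{A\xi}\le\nm A$, we obtain
\begin{equation}\label{eq:I2}
\mathbb I_2\le\frac\eta{2TG^2}\big(\dual{\xi,H\xi}+\sigma^q\nm A^2\big).
\end{equation}

\subsection{Estimate of $\mathbb I_3$}
By step 6, $\mathbb I_3=-\eta\dual{d,Hd}/(TG^2)$ and $A^\top u=\delta H\xi$. Let $\widetilde d$ be the projection of $H\xi$ onto $S-S$, so that $\widetilde d=\nm{\widetilde d}\,d$. Both $\xi$ and $d$ lie in $S-S$, and $\nm\xi\le1$. Therefore
\[
\dual{\xi,H\xi}=\dual{\xi,\widetilde d}\le\nm{\widetilde d}=\dual{d,H\xi}\le\dual{d,Hd}^{1/2}\dual{\xi,H\xi}^{1/2}.
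\]
It follows that $\dual{d,Hd}\ge\dual{\xi,H\xi}$, so $\mathbb I_3$ absorbs the first term of \eqref{eq:I2}. With \eqref{eq:LA} and $\alpha/\theta=\Lambda/(\eta T^{1/r})$, this gives
\begin{equation}\label{eq:I23}
\mathbb I_2+\mathbb I_3\le\frac\eta{2T}\cdot\frac{\sigma^q\nm A^2}{G^2}
=\frac\eta{2T}\Big(\frac{2L_A\Lambda\delta}{\eta\,T^{1/r}}\Big)^q.
\end{equation}

\subsection{Proof of \eqref{eq:step}}
The function $h_y$ is affine and $g$ is convex. Hence \eqref{eq:holder} and \eqref{eq:xi} give
\[
f(x^+)\le(1-\alpha)f(x)+\alpha\big[h_y(z)+g(z)\big]+M_\nu(h)(\alpha\delta)^{1+\nu}.
\]
Adding \eqref{eq:I1} and using $\omega^+=(1-\alpha)\omega$, we find
\[
\begin{aligned}
\E_{\kappa^+}(x^+,\omega^+,w^+)\le{}&(1-\alpha)\E_\kappa(x,\omega,w)
+\alpha\big[h_y(z)+g(z)+\dual{\widehat\lambda,Az-b}-\ell\big]\\
&+M_\nu(h)(\alpha\delta)^{1+\nu}+\mathbb I_2+\mathbb I_3.
\end{aligned}
\]
The bracket is nonpositive because $z\in K$. Now \eqref{eq:I23} and $\alpha=1/T$ yield \eqref{eq:step}.\qed

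\section{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}
\subsection{Proof of (i)}
Initially $\E_\kappa=F(\bar x)-\ell=6\eta$, and cuts do not change this value. We claim that each pass reaching step 8 lowers it by at least $\eta/T$.

For a full move, this is the test in step 7. For a partial move, note that $\E_{\kappa^+}$ is convex in $(x,\omega,w)$. At both ends of the segment it is at most the old value of the Lyapunov function, by \eqref{eq:kappa} and step 7 respectively. So the move does not increase that value. Freezing row $j$ then lowers it by $\kappa_j^+\eta/T\ge\eta/T$.

By step 1, there are consequently at most $4T$ moves. There are at most $80T+1$ cuts, and any other pass is the last one. This proves (i).

\subsection{Proof of (ii)}
Once row $j$ is frozen, all later points $z$ satisfy $\dual{a_j,z}=b_j$. Thus $w_j$ stays zero, and no row is frozen twice. We claim that at the start of every pass
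\begin{equation}\label{eq:inv}
Ax-b=\omega(A\bar x-b)+\theta(w+\zeta)
\end{equation}
for a vector $\zeta$ that is supported on the frozen rows and has $\nm\zeta_\infty\le1$.

Initially this holds with $\zeta=0$. A full or partial move has the form
\[
(x,\omega,w)\mapsto(1-\tau)(x,\omega,w)+\tau\big(z,\,0,\,(Az-b)/\theta\big),\qquad0\le\tau\le\alpha.
\]
It preserves \eqref{eq:inv} with $(1-\tau)\zeta$ in place of $\zeta$. Freezing row $j$ transfers the entry $\pm1$ from $w_j$ to $\zeta_j$, which was zero. The claim follows.

At most $4T$ rows are frozen, and $\Lambda\theta=\eta T^{-1/s}$. Hence $\Lambda\theta\nm\zeta_s\le4^{1/s}\eta\le2\eta$. For $s<\infty$, the bounds $\nm w_\infty\le1$, $q\le s$ and $\kappa_j\ge1$ give
\[
\Lambda\theta\nm w_s\le\eta\Big(\frac1T\sum_j|w_j|^q\Big)^{1/s}\le\eta\Big(1+\frac1T\sum_j|w_j|^q\Big)\le\eta+\Psi_\kappa(w).
\]
For $s=\infty$, the left side is at most $\eta$. Inserting these estimates into \eqref{eq:inv}, and using $\omega\ge0$, we get
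\[
F(x)-\ell\le\E_\kappa(x,\omega,w)+3\eta.
\]
When $x$ is returned, the right side is at most $5\eta$.

\subsection{Proof of (iii)}
Suppose that $f^*\le\ell$. In every pass, $x^*\in Q\cap S$ and
\[
h_y(x^*)+g(x^*)+\dual{\widehat\lambda,Ax^*-b}\le f^*\le\ell.
\]
Thus $x^*\in K$, and step 3 never returns \low. The projection inequality $\dual{z-c,x^*-z}\ge0$ shows that at every cut
\[
\Big\langle\frac{z-c}{\nm{z-c}},\,x^*-c\Big\rangle\ge\nm{z-c}>\delta.
\]
By Lemma~\ref{lem:cut} there are at most $80T$ cuts, so step 4 never returns \low\ either.\qed

\section{Examples}\label{sec:ex}
We specialize Theorem~\ref{thm:main} to three problems. In each, $\Lambda\ge2\nm{\lambda^*}_r$ for the value of $r$ in use.

\subsection{Problems on the simplex}
If $Q$ is the standard simplex, then $p=1$ and $R=2$ are always valid. With $r=q=2$, the error is
\[
\mathcal O\big(\nm A\Lambda N^{-3/2}+M_\nu(h)N^{-1-2\nu}\big).
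\]
Both exponents exceed those of \eqref{eq:luo}, and the multiplier and the residual are still measured in the Euclidean norm.

\subsection{Basis pursuit problem}
Let $h=0$, $g=\nm\cdot_1$, $Q=\R^n$, $o=0$ and $R\ge\nm{x^*}_1$. With $p=r=1$ and $G=\max_j\nm{a_j}$,
\[
\big|\nm{x_k}_1-\nm{x^*}_1\big|+\Lambda\nm{Ax_k-b}_\infty\le\frac{CG\ln(e\nm A/G)\,R\Lambda}{N^2}.
\]
For this problem \eqref{eq:luo} has exponent one. The variational inequality method of \cite{Log} has exponent two, but its bound involves the spectral norm and logarithms of $N$ and of the dimension.

\subsection{Smooth strongly convex problems}
Let $\nu=1$, $\mu>0$, $r=1$ and $G=\max_j\nm{a_j}$. Then \eqref{eq:sc} becomes
\[
\mathcal O\Big(\Big(1+\sqrt{M_1(h)/\mu}\Big)\ln\Big(e+\frac{\beta_0}\epsilon\Big)+\Big(\frac{G\ln(e\nm A/G)\,\Lambda}{\sqrt{\mu\epsilon}}\Big)^{2/3}\Big).
\]
The constraint term grows like $\epsilon^{-1/3}$, against $\epsilon^{-1/2}$ in \cite{Luo,Xu}, and the objective keeps its accelerated linear rate.

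\appendix
\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
We use two classical results.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} \cite[Lemma 5.12]{LV}. For a log-concave probability density on $\R^n$, every half-space containing the mean has probability at least $1/e$.
\item \emph{\v Sid\'ak's inequality} \cite{Sid}. If $(Z_1,\dots,Z_J)$ is a centered Gaussian vector and $t>0$, then $\mathbb P(\max_j|Z_j|\le t)\ge\prod_j\mathbb P(|Z_j|\le t)$.
\end{itemize}
We apply the second one conditionally to a Gaussian mixture, in the spirit of \cite{ENT}.

After a translation and a dilation we may take $\bar o=0$ and $\delta=6$. Then $\pi$ has density proportional to $e^{-W}$, where $W(x)=\sum_iV(x_i)$ and $V(t)=\sqrt{1+t^2}$. Apply Gr\"unbaum's inequality to both sides of each cut. This shows that all $P_j$ have positive measure and that $\pi(P_J)\le(1-1/e)^J$. Let
\[
B=\{\xi:\ |\dual{u_j,\xi}|\le6\ \text{for all }j\le J\}.
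\]
By the margin assumption, $x^\circ+B\subset P_J$. Hence
\begin{equation}\label{eq:up}
\pi(x^\circ+B)\le(2/3)^J.
\end{equation}

\subsection{The cost of a shift}
Since $|V'|\le1$ and $V''\le1$, for all $\xi$ we have
\[
\frac{W(\xi+x^\circ)+W(\xi-x^\circ)}2-W(\xi)\le\sum_i\min\Big\{|x_i^\circ|,\frac{|x_i^\circ|^2}2\Big\}\le18D,
\qquad D:=\sum_i|x_i^\circ/6|^{\bar p}.
\]
Both $B$ and $W$ are symmetric. By convexity of the exponential,
\begin{equation}\label{eq:shift}
\pi(x^\circ+B)=\frac{\pi(x^\circ+B)+\pi(-x^\circ+B)}2\ge e^{-18D}\pi(B).
\end{equation}

\subsection{The measure of $B$}
Use the identity $e^{-a}=\int_0^\infty(2\pi v)^{-1/2}e^{-a^2/(2v)-v/2}\,dv$, in which $\pi$ is the usual constant, with $a=\sqrt{1+t^2}$. It shows that our measure is the law of $(\sqrt{v_i}Z_i)_{i\le n}$. Here all variables are independent, the $Z_i$ are standard normal, and the $v_i$ have density $\varrho(v)\propto e^{-(v+1/v)/2}$ on $(0,\infty)$. From $\int\varrho'=0$ we get $\mathbb Ev_i^{-2}=1$. From $\int(v\varrho)'=0$ we then get $\mathbb Ev_i=2+\mathbb Ev_i^{-1}\le3$.

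Next, $\mathbb P(|Z_1|\le t)\ge e^{-2/t^2}$ for all $t>0$. For $t\ge\sqrt2$, Chebyshev's inequality gives the lower bound $1-t^{-2}\ge e^{-2/t^2}$. For $t<\sqrt2$, concavity of $t\mapsto\mathbb P(|Z_1|\le t)$ gives the lower bound $t/(2\sqrt2)$. This suffices, because $e^a\ge2\sqrt a$ for $a=2/t^2\ge1$.

Condition on $(v_i)$, apply \v Sid\'ak's inequality, and then use Jensen's inequality:
\[
\pi(B)\ge\mathbb E\exp\Big(-\frac1{18}\sum_{j=1}^J\sum_{i=1}^n(u_j)_i^2v_i\Big)\ge e^{-J/6}.
\]
Together with \eqref{eq:up} and \eqref{eq:shift}, this gives $J(\ln\frac32-\frac16)\le18D$. Hence $J\le80D$.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
In both parts $g=\frac\mu2\nm\cdot^2$. The primal queries are $x^1,\dots,x^N$, and we put $J=N+1$ and $x^J=\widehat x$.

\subsection{The constraint term}
Take $n=2J$, $Q=\R^n$ and $h=0$. For $t>0$ and orthonormal systems $u_1,\dots,u_J$ and $v_1,\dots,v_J$ in $\R^n$, with $u_{J+1}=v_0=0$, define
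\[
A_0=\frac G2\sum_{j=1}^J(u_j-u_{j+1})v_j^\top=\frac G2\sum_{j=1}^Ju_j(v_j-v_{j-1})^\top,
\qquad b_0=\frac{Gt}2u_1.
\]
Then $\nm{A_0}\le G$. Let $(A,b)$ consist of $l=\lfloor L^2/G^2\rfloor$ stacked copies of $(A_0,b_0)$. The rows of $A$ have norm at most $G$, and $\nm A\le L$. Put $L_*=Gl^{1/s}$, so that $L_*\ge\underline L/\sqrt2$. The answer to call $k$ is determined by $A_0x^k$ and $A_0^\top\lambda^k$, where $\lambda^k$ is the sum of the $l$ blocks of the dual query.

Fix $u_1$ in advance. At call $k\le N$, choose unit vectors
\[
v_k\perp x^1,\dots,x^k,v_1,\dots,v_{k-1},\qquad
u_{k+1}\perp\lambda^1,\dots,\lambda^k,u_1,\dots,u_k.
\]
After the output, choose $v_J$ by the same rule. The dimension $n=2J$ allows all these choices. By the two formulas for $A_0$, the answer to call $k$ involves only vectors already chosen. So the answers are consistent with the final matrix.

For $\bar u=\sum_ju_j$ we have $A_0^\top\bar u=\frac G2v_J\perp\widehat x$, and so $|\dual{\bar u,A_0\widehat x-b_0}|=Gt/2$. Since $\nm{\bar u}_r\le n^{1/r-1/2}\sqrt J\le n^{1/r}$,
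\[
\nm{A\widehat x-b}_s=l^{1/s}\nm{A_0\widehat x-b_0}_s\ge\tfrac12L_*t\,n^{-1/r}.
\]
Set $x^*=t\sum_jv_j$ and $\lambda_0=-\frac{2\mu t}G\sum_j(J+1-j)u_j$. Then $A_0x^*=b_0$ and $\mu x^*+A_0^\top\lambda_0=0$. If $\lambda^*$ consists of $l$ copies of $\lambda_0/l$, then $(x^*,\lambda^*)$ is a saddle point, with
\[
\nm{x^*}_p\le t\,n^{1/p},\qquad
\nm{\lambda^*}_r\le l^{-1/s}n^{1/r-1/2}\,\frac{2\mu t}GJ^{3/2}\le\frac{\mu t}{L_*}n^{1+1/r}.
\]
The choice $t=\min\{Rn^{-1/p},\ \Lambda L_*/(2\mu n^{1+1/r})\}$ ensures \eqref{eq:adm} and proves (i).

\subsection{The objective term}
Take $n=J$, $A=O$, $b=0$, $\lambda^*=0$ and $Q=[-t,t]^n$ with $0<t\le Rn^{-1/p}$. Then \eqref{eq:adm} holds. Put $\chi=t/(2n)$. Given $x^k$, choose an unused index $i_k$ maximizing $|x_i^k|$, and a sign $\sigma_k$ with $\sigma_kx_{i_k}^k=|x_{i_k}^k|$. Define
\[
\varphi_k(x)=\max_{j\le k}\{\sigma_jx_{i_j}-(j-1)\chi\},\qquad
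\psi_k(x)=\min_v\Big\{\varphi_k(x+v)+\frac2\chi\nm v^2\Big\}.
\]
The function $\varphi_k$ is convex and $1$-Lipschitz. By the standard properties of the Moreau envelope, the minimizer satisfies $\nm v\le\chi/4$, and $\varphi_k-\chi/8\le\psi_k\le\varphi_k$. Moreover $\nabla\psi_k(x)=-4v/\chi$ has norm at most $1$ and is $(4/\chi)$-Lipschitz. Thus $M_\nu(\psi_k)\le2^{1-\nu}(4/\chi)^\nu\le8(n/t)^\nu$.

At $x^k$, each piece with index $j>k$ lies at least $\chi$ below piece $k$. So $\varphi_n=\varphi_k$ within distance $\chi/2$ of $x^k$, and $\psi_n$ and $\psi_k$ have the same value and gradient at $x^k$. Hence call $k$ can be answered, without knowing the later choices, consistently with
\[
h=\frac M8\Big(\frac tn\Big)^\nu\psi_n,\qquad M_\nu(h)\le M.
\]
We have $\psi_n(\widehat x)\ge-n\chi=-t/2$, while $\psi_n\le-t$ at the vertex of $Q$ with $x_{i_j}=-\sigma_jt$. Therefore
\[
f(\widehat x)-f^*\ge\frac{Mt^{1+\nu}}{16n^\nu}-\frac\mu2nt^2.
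\]
If $\mu=0$, take $t=Rn^{-1/p}$. If $\mu>0$ and $\nu<1$, take
\[
t=\min\big\{Rn^{-1/p},\ (M/(16\mu n^{1+\nu}))^{1/(1-\nu)}\big\}.
\]
In both cases $f(\widehat x)-f^*\ge Mt^{1+\nu}/(32n^\nu)$, which is (ii).\qed

\end{document}
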